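# Deception with Side Information for Markov Enrollments: An Exponent with No Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Cao and Liu gave a single-letter formula for the deception exponent of a biometric authentication system in which the enrollment and the adversary's side information are i.i.d. We show that the simplest form of memory can rule out every formula of this kind. Let the enrollment be a binary symmetric Markov chain with flip probability $q<1/2$. The adversary observes it through a binary symmetric channel with crossover probability $p<1/2$, and the distortion is Hamming. If $0<(q/(1-q))^2<(p/(1-p))^3$, there is a $\Delta_*>0$ such that the exponent is continuously differentiable for distortion levels in $(0,\Delta_*)$, but is not twice continuously differentiable on any subinterval. Hence no finite-letter formula equals it on any such subinterval, even one designed for that single source. For fixed $p\le0.3$ and $q\to0$, this part of the curve covers all but a vanishing fraction of the values of the exponent.

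**Keywords:** Biometric authentication, Side information, Markov source, Finite-letter characterization, Transfer matrix

## I. Introduction

A biometric authentication system accepts any measurement within a prescribed distortion of the stored enrollment. An adversary who holds correlated data, such as the DNA of a relative, can exploit this tolerance. The deception exponent is the rate at which the success probability of the best forgery decays with the length of the enrollment.

The study of such exponents began with Ahlswede, Yang and Zhang [1], and was continued for adversaries without side information in [2]. Kang, Cao and Liu [3] solved the uncompressed problem with side information. Their converse turns one deception function into a rate distortion code by permuting coordinates, which relies on the i.i.d. assumption. Related single-letter results on guessing within a distortion [4], [5], [6] also concern memoryless sources. Neighboring positions of a fingerprint or a genome are dependent, so we ask whether the result of [3] has a counterpart for Markov enrollments.

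Other work concerns the regularity of information quantities with memory. Finite-letter capacity formulas have been excluded for classes of finite-state channels [7], [8]. The entropy rate of a hidden Markov process with positive parameters is analytic [9]. Closest to our setting are the random-field Ising chain at zero temperature [10] and maximum a posteriori (MAP) sequence estimation for the source considered here [11]. These correspond to zero distortion, and they show phase transitions at a discrete sequence of noise levels.

In this paper, we fix the source and vary the tolerated distortion. For an explicit open set of binary symmetric sources, we prove that the singularities of the deception exponent are dense in an interval of distortion levels. We construct side information words on which two opposite forgeries are nearly tied, at an almost arbitrary slope of the exponent. We then show that such words occur often enough to affect the exponent. Removing either the memory or the side information restores a finite-letter formula.

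Several tools are borrowed. Singular distributions of effective fields in Ising chains appear in [12]. Our use of long runs resembles the barriers of [13]. The change of measure is a standard Gibbs construction [14], the monotonicity argument is the lattice argument of [15], and Lemma 3 is in the spirit of invariant polytopes [16].

Section II states the problem and the results. Section III characterizes the exponent, Section IV proves that it is rough, and Section V concludes.

## II. Problem Formulation and Main Result

### A. Problem Formulation

All alphabets are $\{+,-\}=\{\pm1\}$, logarithms are natural, and $\bar a=1-a$. The enrollment $X^n$ is a stationary Markov chain that changes sign with probability $q$ at each step. The side information $Y^n$ is obtained by flipping each $X_i$ independently with probability $p$. Their joint law is $P$. Unless stated otherwise, $0<p,q<1/2$. We write $d_H$ for the Hamming distance and put
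$$t=q/\bar q,\qquad \beta=p/\bar p,\qquad \tau=t\beta^{-3/2}.$$

**Definition 1.** For $\Delta>0$, the optimal deception exponent is
$$E(\Delta)=\lim_{n\to\infty}-\frac1n\log\max_f\Pr\big(d_H(X^n,f(Y^n))\le n\Delta\big).$$

We will see that the limit exists and is continuous. The vanishing slack allowed in [3] therefore makes no difference.

For $\lambda\ge0$ we always write $z=e^{-\lambda}$. For side information $y$ and a forgery $s$, both of length $n$, define
$$g(y,s,\lambda)=\log\sum_xP(x,y)z^{d_H(x,s)},\qquad F(y,\lambda)=\max_sg(y,s,\lambda),\qquad W_n(\lambda)=\sum_ye^{F(y,\lambda)}.$$
Cutting the chain into two independent stationary pieces changes $\log P$ by at most $C_0=\log\frac1{2q}$. Hence
$$|F(yy',\lambda)-F(y,\lambda)-F(y',\lambda)|\le C_0.\tag{1}$$
By Fekete's lemma there is a function $\Lambda$ with
$$|\log W_n(\lambda)-n\Lambda(\lambda)|\le C_0.\tag{2}$$
It is convex and 1-Lipschitz, and $\log(\bar p\bar q)\le\Lambda\le\Lambda(0)=0$.

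### B. The I.I.D. Result and Finite-Letter Formulas

For an i.i.d. pair with letter distribution $P_1$, the exponent found in [3] is
$$\min_Q\{D(Q\|P_1)+R_{SI}(Q,\Delta)\},\tag{3}$$
where $R_{SI}(Q,\Delta)$ is the minimum of $I(X;\hat X|Y)$ subject to expected distortion at most $\Delta$. Applying (3) to blocks of $m$ letters and normalizing approximates $E$ within $C_0/m$, by the cutting argument above. The question is whether the limit in $m$ can be avoided.

**Definition 2.** A *finite-letter formula* is an expression in $\Delta$, real constants and finitely many other real variables, built from finitely many arithmetic operations, exponentials, logarithms, suprema and infima. Each supremum or infimum ranges over a set given by finitely many equations and inequalities between such expressions.

This covers (3) for each fixed block length. It also covers nested optimizations over auxiliary variables with bounded alphabets or over Markov chains of bounded order, as well as convex envelopes and Perron eigenvalues.

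A function given by such a formula is definable in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [17]. In an o-minimal expansion of the real field, a definable function of one variable is $C^2$ outside a finite set [18, Ch. 7]. This is the only property of finite-letter formulas that we use.

### C. Main Result

**Theorem 1.** *Let $0<p,q<1/2$. Then $\Lambda$ is differentiable on $(0,\infty)$, and $\lambda\mapsto\Delta_\lambda=-\Lambda'(\lambda)$ is a decreasing homeomorphism onto an interval $(0,\Delta_{\max})$. For $\Delta>0$,*
$$E(\Delta)=\sup_{\lambda\ge0}\{-\lambda\Delta-\Lambda(\lambda)\}.\tag{4}$$
*In particular, $E$ is strictly convex and $C^1$ on $(0,\Delta_{\max})$, with $E'(\Delta_\lambda)=-\lambda$.*

Consider the two conditions
$$\tau\,\frac{1+z}{1-z}\exp\left(\frac{22\tau^2z}{(1-z)^2}\right)<1,\qquad \beta z<(\bar p\bar q)^2.\tag{5}$$
If $\tau<1$, both hold exactly when $\lambda$ exceeds some $\lambda_*\in(0,\infty)$. Put $\Delta_*=\Delta_{\lambda_*}$, and write
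$$\nabla_\epsilon\varphi(\lambda)=\varphi(\lambda+\epsilon)+\varphi(\lambda-\epsilon)-2\varphi(\lambda).$$

**Theorem 2.** *Let $0<p,q<1/2$ and $\tau<1$, that is, $(q/\bar q)^2<(p/\bar p)^3$.*

1. *For each $\lambda$ in a dense subset of $(\lambda_*,\infty)$, there is a $c_\lambda>0$ such that for all small $\epsilon>0$,*
$$\nabla_\epsilon\Lambda(\lambda)\ge\frac{c_\lambda\,\epsilon^{1+\kappa}}{\log(1/\epsilon)},\qquad \kappa=\frac{2\log(\bar p\bar q)}{\log(\beta z)}<1.\tag{6}$$
2. *There is no open subinterval of $(0,\Delta_*)$ on which $E$ is $C^2$, and none on which $E$ equals a finite-letter formula.*
3. *For fixed $p\le0.3$, we have $E(\Delta_*)/E(0+)\to0$ as $q\to0$.*

For example, the hypothesis holds for $p=1/4$ and $q=1/10$.

## III. The Achievability and the Converse

In this section we prove Theorem 1 in four steps. Most of the work is to show that $\Lambda$ is differentiable. Fix a compact interval $I\subset(0,\infty)$ of values of $\lambda$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p,q,I$ unless indicated otherwise.

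**Step 1 Local estimates:** In this step we bound the influence of one position on another.

Let $h=-\frac12\log\beta>0$. Up to a term depending only on $n$ and affine in $\lambda$, the function $g$ is the logarithm of the total mass of the weights
$$t^{\#\{i:\,x_i\ne x_{i+1}\}}\exp\Big(\sum_i\theta_ix_i\Big),\qquad\theta_i=hy_i+\frac\lambda2s_i.\tag{7}$$
The Hessian of this logarithm in $\theta$ is the covariance matrix of $x$ under the normalized weights.

**Lemma 1.** *For arbitrary fields with $|\theta_i|\le C$,*
$$c^{|i-j|+1}\le\operatorname{Cov}(x_i,x_j)\le(1-t^2)^{|i-j|}.$$

*Proof.* The normalized weights define a Markov chain. Its marginals and its transition matrices $\Pi_l$ have entries bounded away from zero, and
$$\det\Pi_l=(1-t^2)\Pi_l(+,+)\Pi_l(-,-).$$
The mean of $x_{l+1}$ given $x_l$ is affine in $x_l$ with slope $\det\Pi_l$. Thus $\operatorname{Cov}(x_i,x_j)=\operatorname{Var}(x_i)\prod_{l=i}^{j-1}\det\Pi_l$ for $i\le j$. ∎

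The derivatives of $g$ in $\lambda$ are $g'=\frac12\sum_i(s_i\mathsf Ex_i-1)$ and $g''=\frac14\operatorname{Var}(\sum_is_ix_i)$. Therefore
$$cn\le g''\le Cn,\qquad|g'(y,s,\lambda)-g'(y,\tilde s,\lambda)|\le C\,d_H(s,\tilde s).\tag{8}$$
The upper bounds follow from Lemma 1, changing one letter of $s$ at a time for the second. For the lower bound, condition on the even coordinates of $x$. The odd coordinates are then independent, with variances bounded below.

Next, define the matrices
$$T=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad M(y_i,s_i)=T^{1/2}\operatorname{diag}\big(\beta^{1\{x\ne y_i\}}z^{1\{x\ne s_i\}}\big)_{x=+,-}T^{1/2}.$$
They are positive definite and have positive entries. With $M(y,s)$ denoting the ordered product,
$$e^{g(y,s,\lambda)}=\tfrac12(\bar p\bar q)^n\,\mathbf 1^{\mathsf T}M(y,s)\mathbf 1.$$
Every vector $\mathbf v$ obtained by applying these matrices to $\mathbf 1$ has two positive entries of bounded ratio.

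The matrix $M_+=M(+,+)$ has trace $1+\beta z$ and determinant $\beta z(1-t^2)$. Its largest eigenvalue $\rho$ is thus at least 1, and the other is at most $\beta z$. If $\mathbf e$ is its positive unit eigenvector, then entrywise, for $\mathbf v$ as above,
$$M_+^k\mathbf v=\rho^k\langle\mathbf v,\mathbf e\rangle\,\mathbf e\,\exp\big(O((\beta z)^k)\big).\tag{9}$$
The matrix $M(+,-)$ has the same determinant and the smaller trace $\beta+z$. Its norm $\rho_-$ is therefore less than $\rho$.

For words $w,\sigma$ of equal length, put
$$\gamma(w,\sigma,\lambda)=\log\mathbf e^{\mathsf T}M(w,\sigma)\mathbf e,\qquad G(w,\lambda)=\max_\sigma\gamma(w,\sigma,\lambda).$$
Each $\gamma$ is analytic in $\lambda$. The vectors $\mathbf e$ only add smooth fields at the two ends of (7) and a smooth normalization. So Lemma 1 gives
$$|\gamma''|\le C|w|.\tag{10}$$

Suppose that $y$ contains $+^kw+^k$ and that $s$ equals $+^k\sigma+^k$ at those positions. By (9), replacing $\sigma$ with $\tilde\sigma$ changes $g$ by
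$$\gamma(w,\tilde\sigma,\lambda)-\gamma(w,\sigma,\lambda)+O((\beta z)^k),\tag{11}$$
whatever the rest of $y$ and $s$ may be.

**Lemma 2.** *There is an integer $K$ such that the following holds for all $\lambda\in I$. If $y_{i-K}=\dots=y_{i+K}=+$ and no change of $s$ at these positions increases $g$, then $s_i=+$.*

*Proof.* Suppose $s$ has $m$ minuses in the window. The product over the window has norm at most $\rho^{2K+1}(\rho_-/\rho)^m$. By (9), replacing the minuses with pluses multiplies $e^g$ by at least $c(\rho/\rho_-)^m$. So $m$ is bounded independently of $K$.

Consequently, $s$ has a run of $k$ pluses on each side of $i$ within the window, where $k\to\infty$ as $K\to\infty$. If $s_i=-$, set $s$ to plus between these runs. By (11), this raises $g$ by at least $\log(\rho/\rho_-)-O((\beta z)^k)$, which is positive for large $K$. ∎

We call $w$ *padded* if it begins and ends with $+^K$, and we write $w^{[k]}=+^{K+k}\,w\,+^{K+k}$. If $y$ contains $w^{[k]}$ with $w$ padded, Lemma 2 shows that (11) applies to every optimal $s$.

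**Step 2 Change of measure:** In this step we describe the side information sequences that dominate $W_n$.

Fix $\lambda$ in the interior of $I$. There is a stationary ergodic law $\mu$ on $\{\pm\}^{\mathbb Z}$ such that
$$\mu(Y^n=y)\asymp e^{F(y,\lambda)-n\Lambda(\lambda)}.\tag{12}$$
To see this, consider the law $e^F/W_N$ on words of length $N$. By (1) and (2), its marginal on every window satisfies (12). Average over shifts and take a limit point as $N\to\infty$.

By (1), (2) and (12), $\mu(A\cap B)\ge c\mu(A)\mu(B)$ for events depending on disjoint finite intervals. Approximate an invariant event and its complement by such events, and shift them apart. This shows that the invariant event has measure 0 or 1, so $\mu$ is ergodic.

Let $\pi_j$ flip coordinate $j$. One flip changes $F$ by at most $2h$, so
$$\mu(\pi_jA)\le C\mu(A)\quad\text{for all }j\text{ and all measurable }A.\tag{13}$$

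By (1) and the subadditive ergodic theorem, $F(Y^n,\lambda')/n$ converges under $\mu$, almost surely and in mean, to a deterministic convex function $\Phi(\lambda')$. By (2) and (12),
$$n\big(\Lambda(\lambda')-\Lambda(\lambda)\big)=\log\mathsf E_\mu e^{F(Y^n,\lambda')-F(Y^n,\lambda)}+O(1).\tag{14}$$
Jensen's inequality then gives
$$\nabla_\epsilon\Lambda(\lambda)\ge\nabla_\epsilon\Phi(\lambda).\tag{15}$$

**Step 3 Absence of exact ties:** In this step we prove that $\Lambda$ is differentiable at $\lambda$.

For a finite interval $V\ni0$, define
$$\delta_V(y,\lambda')=\max_{s:\,s_0=+}g(y_V,s,\lambda')-\max_{s:\,s_0=-}g(y_V,s,\lambda').$$
Let $\Omega$ be the set of $y$ with arbitrarily long runs of pluses on both sides of 0. Since $\mu$ is ergodic with full support, $\mu(\Omega)=1$.

For $y\in\Omega$ and each $k$, choose a padded $w$ such that $y$ contains $w^{[k]}$ with position 0 between the two pads. Lemma 2 applies to both constrained maximizers. Hence (11) gives, for all large $V$ and all $\lambda'\in I$,
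$$\delta_V(y,\lambda')=\max_{\sigma_0=+}\gamma(w,\sigma,\lambda')-\max_{\sigma_0=-}\gamma(w,\sigma,\lambda')+O(\beta^k).$$
Both maxima are continuous in $\lambda'$. So $\delta_V(y,\lambda')$ has a joint limit $\delta(y)$ as $V\uparrow\mathbb Z$ and $\lambda'\to\lambda$.

We claim that $\delta$ is strictly increasing in each coordinate. Let $y_j=-$ and $\tilde y=\pi_jy$, and work at $\lambda$ on an interval $V$ containing 0 and $j$. Let $s$ be optimal for $y_V$ subject to $s_0=+$. Let $\tilde s$ be optimal for $\tilde y_V$ subject to $\tilde s_0=-$. With $\vee,\wedge$ denoting coordinatewise maximum and minimum,
$$\delta_V(\tilde y)-\delta_V(y)\ge g(\tilde y_V,s\vee\tilde s)-g(\tilde y_V,\tilde s)-g(y_V,s)+g(y_V,s\wedge\tilde s).$$
The four field vectors on the right have the form $\theta+u+v$, $\theta+v$, $\theta+u$ and $\theta$. Here $u,v\ge0$, $u_0=\lambda$ and $v_j\ge2h$. Integrating the Hessian and using Lemma 1 bounds the right side below by $2h\lambda c^{|j|+1}$. This bound does not depend on $V$, which proves the claim.

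The set $B=\{y\in\Omega:\delta(y)=0\}$ is therefore disjoint from $\pi_jB$ for every $j$. Given $\eta>0$, choose $B'$ depending on finitely many coordinates with $\mu(B\triangle B')<\eta$. For large $j$ we have $\pi_jB'=B'$, so (13) gives
$$\mu(B)\le\mu(B\triangle\pi_jB)\le(1+C)\eta.$$
Hence $\mu(B)=0$.

It follows that, with probability tending to one as $L\to\infty$ and $\epsilon\to0$, the quantity $\delta_V(Y,\lambda')$ has one nonzero sign for all $V\supset[-L,L]$ and $|\lambda'-\lambda|\le\epsilon$. Let $s^\pm$ be optimal for $Y^n$ at $\lambda\pm\epsilon$. By stationarity,
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\mathsf E_\mu d_H(s^+,s^-)=0.$$
Using $F(Y^n,\lambda)\ge g(Y^n,s^\pm,\lambda)$, Taylor's formula and (8), we obtain
$$\nabla_\epsilon F(Y^n,\lambda)\le C\epsilon\,d_H(s^+,s^-)+Cn\epsilon^2.$$
Thus $\nabla_\epsilon\Phi(\lambda)=o(\epsilon)$, and the convex function $\Phi$ is differentiable at $\lambda$.

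Fix a real number $a$. The difference $F(Y^n,\lambda+a/n)-F(Y^n,\lambda)$ is bounded by $|a|$. By convexity, it converges almost surely to $a\Phi'(\lambda)$. Taking $\lambda'=\lambda+a/n$ in (14) gives
$$a\Lambda'_\pm(\lambda)=a\Phi'(\lambda)+O(1),$$
where the one-sided derivative corresponds to the sign of $a$. Letting $a\to\pm\infty$ shows that both one-sided derivatives equal $\Phi'(\lambda)$.

**Step 4 The exponent:** By (8), $g-cn\lambda^2/2$ is convex on $I$. Maxima and logarithms of sums of exponentials preserve convexity, so $\Lambda$ is strictly convex. It is also bounded and differentiable. Hence $\Delta_\lambda$ decreases continuously and strictly to 0.

For the converse, Markov's inequality gives, for every $f$ and every $\lambda\ge0$,
$$\Pr\big(d_H(X^n,f(Y^n))\le n\Delta\big)\le e^{n\lambda\Delta}W_n(\lambda).$$

For the achievability, take $\lambda>0$ with $\Delta_\lambda<\Delta$. Let $f(y)$ maximize $g(y,\cdot,\lambda)$, and put $d_n=d_H(X^n,f(Y^n))$. Under the tilted law $e^{-\lambda d_n}P/W_n(\lambda)$, the mean of $e^{-ud_n}$ is at most $W_n(\lambda+u)/W_n(\lambda)$, for small $u$ of either sign. By (2), differentiability and Markov's inequality, $d_n/n\to\Delta_\lambda$ in probability under this law. Undoing the tilt gives
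$$\Pr(d_n\le n\Delta)\ge\exp\big(n(\lambda\Delta_\lambda+\Lambda(\lambda))-o(n)\big).$$
The right side of (4) is finite and convex, hence continuous. Letting $\Delta_\lambda\uparrow\min(\Delta,\Delta_{\max})$ proves (4). At $\Delta=\Delta_\lambda$ the unique maximizer in (4) is $\lambda$, so $E'(\Delta_\lambda)=-\lambda$. This completes the proof of Theorem 1. ∎

*Remark.* Two extreme cases have explicit answers.

- Suppose $\beta\le t^2$, the regime in which $y$ itself is a MAP estimate [11]. Given $y$ and all other letters of $x$, the odds for $x_i=y_i$ are at least $t^2/\beta\ge1$. Setting $s_i=y_i$ therefore never lowers $g$. So $\Lambda=\log(\bar p+pz)$, as for a memoryless uniform enrollment.
- Suppose $p=1/2$, so that there is no side information. All matrices $M(y_i,s_i)$ then have the same norm, and a constant forgery is optimal up to a bounded factor. Step 4 applies with
$$\Lambda=\log\Big(\frac{\bar q}2\big(1+z+\sqrt{(1-z)^2+4t^2z}\,\big)\Big).$$

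## IV. The Roughness of the Exponent

In this section we prove Theorem 2. Let $I\subset(\lambda_*,\infty)$ be an arbitrary compact interval with nonempty interior. A *corner* of $G(w,\cdot)$ is a point at which it is not differentiable. The first three steps construct a padded word with a corner inside $I$. The fourth transfers the corner to $\Lambda$.

**Step 1 Balanced words:** In this step we give a condition under which a constant forgery is optimal up to a bounded factor.

Consider words $w_i=S_i-S_{i-1}\in\{\pm1\}$, $1\le i\le m$, whose heights $S_i$ lie in $\{\pm\frac12,\pm\frac32\}$. Summation by parts gives
$$\beta^{d_H(x,w)}\asymp\beta^{m/2}\prod_{i=1}^{m-1}\beta^{-S_i(x_i-x_{i+1})/2}.$$
Put $a_i=t\beta^{-S_i}$ and $b_i=t\beta^{S_i}$, both of which are at most $\tau$. Define
$$T_i=\begin{pmatrix}1&a_i\\b_i&1\end{pmatrix},\qquad H_+=\operatorname{diag}(1,z),\qquad H_-=\operatorname{diag}(z,1).$$
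For the row vectors $v_0=(1,1)$ and $v_{i+1}=v_iT_iH_{\sigma_{i+1}}$, we then have
$$\gamma(w,\sigma,\lambda)=\frac m2\log\beta+\log\|v_m\|_1+O(1).\tag{16}$$

Let $v_i^+=A_i^+(1,r_i^+)$ follow this recursion from $(1,0)$ with $\sigma\equiv+$. Let $v_i^-=A_i^-(r_i^-,1)$ follow it from $(0,1)$ with $\sigma\equiv-$. The pair $(A_i^+,r_i^+)$ satisfies
$$A_{i+1}=A_i(1+b_ir_i),\qquad r_{i+1}=z\,\frac{a_i+r_i}{1+b_ir_i}.\tag{17}$$
The pair $(A_i^-,r_i^-)$ satisfies (17) with $S$ replaced by $-S$. Put
$$\xi=\frac\tau{1-z},\qquad\omega=z\xi^2,\qquad\psi_i=\log\frac{A_i^+}{A_i^-}.$$
Since $\tau+z\xi=\xi$, the recursion keeps $r_i$ in $[0,z\xi]$.

**Lemma 3.** *We have*
$$G(w,\lambda)\ge\frac m2\log\beta+\frac12\log(A_m^+A_m^-)+\frac12|\psi_m|-O(1).\tag{18}$$
*If $(1+z)\xi e^{|\psi_i|}\le1$ for all $i$, then the two sides of (18) differ by $O(1)$.*

*Proof.* The two constant forgeries give (18). For the reverse bound, we have $v_i^+T_iH_+=v_{i+1}^+$ and
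$$v_i^+T_iH_-=zv_{i+1}^++\big(0,\,(1-z^2)A_i^+(a_i+r_i^+)\big)\le zv_{i+1}^++(1-z)v_{i+1}^-.$$
The inequality uses $a_i+r_i^+\le\xi$, $A_{i+1}^-\ge A_i^-$ and the hypothesis. The symmetric statements hold for $v_i^-$.

Since $v_0=v_0^++v_0^-$, induction shows that, for every $\sigma$, the vector $v_i$ is entrywise at most twice a convex combination of $v_i^+$ and $v_i^-$. Now apply (16). ∎

**Step 2 Two defects:** In this step we find two patterns whose effects on $\psi$ are not proportional as functions of $\lambda$.

Start from the background $S_i=\frac12(-1)^i$. A *peak* replaces one height $-\frac12$ with $\frac32$. A *dip* replaces one height $\frac12$ with $-\frac32$.

Let $L$ be large and even, and let $j\in\{3,5\}$. A *block of type $(j,+)$* consists of $L$ background heights starting at an even index, modified by one peak and, $j$ positions later, one dip. In type $(j,-)$ the dip comes first. Both modifications lie at distance at least $L/3$ from the ends. Every concatenation of blocks, followed by a final height $\frac12$, has increments $\pm1$.

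The map $r_i\mapsto r_{i+1}$ in (17) has derivative
$$\frac{z(1-t^2)}{(1+b_ir_i)^2}\in(0,z].\tag{19}$$
Each term $\log(1+b_ir_i)$ lies in $[0,\omega]$ and is $\tau$-Lipschitz in $r_i$. Changing the initial value of $r$ within $[0,z\xi]$ therefore changes any partial sum of these terms by at most $\tau z\xi/(1-z)=\omega$. Changing one height changes it by at most $2\omega$.

In the background, (17) has a unique 2-periodic orbit in $[0,z\xi]$. Let $\ell_i$ denote its terms $\log(1+b_ir_i)$. Negating the background shifts it by one position. Along the periodic orbits, the increments of $\psi$ are thus $\ell_i-\ell_{i+1}$, and their partial sums have modulus at most $\omega$. In a block, each of the two recursions has a different initial value and two different heights. Since $\omega+2(\omega+4\omega)=11\omega$,
$$\psi\text{ stays within }11\omega\text{ of its value at the start of the block.}\tag{20}$$

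Now modify the two-sided background at finitely many places, with $r_i$ periodic before the first modification. Define
$$\mathcal E=\sum_i\big(\log(1+b_ir_i)-\ell_i\big).$$
By (19), the series converges geometrically. It is also analytic in $z\in(0,1)$, because
$$\mathcal E=\log\frac{\mathbf lR\mathbf r}{\varrho^k\,\mathbf l\mathbf r}.$$
Here $\varrho,\mathbf l,\mathbf r$ are the Perron eigenvalue and the left and right Perron vectors of the background matrix $T_0H_+T_1H_+$. The matrix $R$ is the product of the $T_iH_+$ over $k$ periods containing the modifications.

Let $u_j$ be the value of $\mathcal E$ for a peak followed by a dip at distance $j$, minus its value for the opposite order. Negation exchanges peaks and dips. So, by (19), every block of type $(j,\pm)$ that is not first in the concatenation changes $\psi$ by
$$\pm u_j+O(\zeta),\qquad\zeta=\max_{\lambda\in I}z^{L/3}.\tag{21}$$

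**Lemma 4.** *As $z\to0$ with $p,q$ fixed,*
$$u_j=\tau^2(1-\beta^2)^3(1-t^2)^{j-1}z^j+O(z^{j+1}).$$

*Proof.* From each of the two values of $\mathcal E$, subtract the values for a lone peak and a lone dip. This leaves $u_j$ unchanged. It turns each value into a mixed difference with respect to two modifications, at positions $i$ and $i+j$.

Let the first modification change $a_i$ by $\delta a$, and let the second change $b_{i+j}$ by $\delta b$. All values of $r$ are $O(z)$, so the first modification changes $r_{i+1}$ by $z\,\delta a+O(z^2)$. By (19), it changes $r_{i+j}$ by
$$(1-t^2)^{j-1}z^j\,\delta a+O(z^{j+1}).$$
Terms before $i+j$ contribute nothing to the mixed difference. Terms after $i+j$ contribute $O(z^{j+1})$ in total. Since $\partial_b\partial_r\log(1+br)=1+O(z)$, the mixed difference equals
$$\delta a\,\delta b\,(1-t^2)^{j-1}z^j+O(z^{j+1}).$$
If the peak comes first, $\delta a=\delta b=\tau(1-\beta^2)$. If the dip comes first, $\delta a=\delta b=-\beta\tau(1-\beta^2)$. Subtracting proves the lemma. ∎

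**Step 3 Dense corners:** In this step we mix the two defects so that they cancel at one value of $\lambda$ but not at nearby values.

By Lemma 4, neither $u_3$ nor $u_5$ vanishes identically, and their ratio is not constant. By analyticity, there is a $\lambda_0$ in the interior of $I$ at which $u_3$, $u_5$ and $(u_5/u_3)'$ are all nonzero.

Choose $U_1\in\{\pm u_3\}$ and $U_2\in\{\pm u_5\}$ with $U_1(\lambda_0)>0>U_2(\lambda_0)$. Choose $\alpha\in(0,1)$ such that $\alpha U_1+\bar\alpha U_2$ vanishes at $\lambda_0$. The derivative of this function at $\lambda_0$ is
$$\nu=\bar\alpha U_1\,(U_2/U_1)'\ne0.$$

Concatenate $N$ blocks as follows, so that $m=NL$. If the current value of $\psi$, computed at $\lambda_0$, is nonpositive, append the block type corresponding to $U_1$. Otherwise append the type corresponding to $U_2$.

For large $L$, (21) shows that every block after the first moves $\psi$ in the intended direction. By (20), at $\lambda_0$ we have $|\psi|\le11\omega$ at block boundaries and $|\psi|\le22\omega$ everywhere. The first condition in (5) now gives the hypothesis of Lemma 3 at $\lambda_0$.

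Since $\psi_m(\lambda_0)$ is bounded, (21) shows that the fraction of blocks corresponding to $U_1$ is $\alpha+O(\zeta+1/N)$. For the same word, therefore,
$$\psi_m(\lambda_0\pm\epsilon)=N\big(\pm\nu\epsilon+O(\epsilon^2+\zeta)\big)+O(1).$$
Both $A_m^+$ and $A_m^-$ are polynomials in $z$ with nonnegative coefficients, so their logarithms are convex in $\lambda$. Use (18) at $\lambda_0\pm\epsilon$ and its reverse at $\lambda_0$. This gives
$$\nabla_\epsilon G(w,\lambda_0)\ge N\big(|\nu|\epsilon-C\epsilon^2-C\zeta\big)-C.\tag{22}$$
Attaching $+^K$ to both ends changes $G$ by $O(1)$. So (22) also holds for the padded word, which we again call $w$.

Suppose that $G(w,\cdot)$ has no corner in the interior of $I$. It is a maximum of finitely many analytic functions, so it is then $C^1$ and piecewise equal to one of them. By (10),
$$\nabla_\epsilon G(w,\lambda_0)\le C(NL+2K)\epsilon^2.$$
Take $\epsilon=L^{-2}$, choose $L$ large, and then choose $N$ large. This contradicts (22). Hence some padded word has a corner in the interior of $I$.

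**Step 4 From a corner to the exponent:** Fix such a word $w$ and such a corner $\lambda$. Constants may now depend on both. Since $G$ is a maximum of smooth functions, its derivative jumps upward, so $\nabla_\epsilon G(w,\lambda)\ge c\epsilon$ for small $\epsilon$.

Let $\mu$ be the law (12) at $\lambda$. Cut $Y^n$ into consecutive segments of length $|w^{[k]}|$, and let $J$ be the number of segments equal to $w^{[k]}$. Since $\Lambda\le0$ and $e^{F(y,\lambda)}\ge P(y,y)$, each segment has this value with probability at least $c(\bar p\bar q)^{2k}$. Thus
$$\lim_{n\to\infty}\frac{\mathsf E_\mu J}n\ge\frac ck(\bar p\bar q)^{2k}.\tag{23}$$

Let $s$ be optimal for $Y^n$ at $\lambda$. For each of the two values $\lambda\pm\epsilon$, go through these $J$ copies of $w$ in turn. On each copy, replace the part $\sigma$ of $s$ with a maximizer of $\gamma(w,\cdot,\lambda\pm\epsilon)$. By Lemma 2, estimate (11) applies to every replacement.

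Since $G(w,\lambda)\ge\gamma(w,\sigma,\lambda)$, the two gains from one copy add up to at least
$$\nabla_\epsilon G(w,\lambda)-\nabla_\epsilon\gamma(w,\sigma,\lambda)-C(\beta ze^\epsilon)^k\ge c\epsilon-C\epsilon^2-C(\beta ze^\epsilon)^k.$$
Take $k=\lceil\log\epsilon/\log(\beta z)\rceil+k_0$ with $k_0$ a large constant. Then $e^{\epsilon k}\to1$, and the right side is at least $c\epsilon/2$ for small $\epsilon$. The function $g(Y^n,s,\cdot)$ is convex, so its own second difference is nonnegative. Therefore
$$\nabla_\epsilon F(Y^n,\lambda)\ge c\epsilon J/2.$$

Take expectations, divide by $n$, and use (23) and (15). Since $(\bar p\bar q)^{2k}\asymp\epsilon^\kappa$, we obtain (6). The second condition in (5) says that $\kappa<1$. As $I$ was arbitrary, part 1 follows.

For part 2, suppose that $E$ is $C^2$ on a subinterval of $(0,\Delta_*)$. By Theorem 1, $E$ is strictly convex, so $E''>0$ on a smaller interval. By the inverse function theorem, $\lambda\mapsto\Delta_\lambda$ is $C^1$ on a subinterval of $(\lambda_*,\infty)$. There $\nabla_\epsilon\Lambda=O(\epsilon^2)$, which contradicts part 1. The statement about formulas follows from Section II-B.

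For part 3, fix $p\le0.3$. Then $\beta<\bar p^2$, so the second condition in (5) holds for all $z<1$ once $q$ is small. The first holds for $z\le1-5\tau$, because $\frac25e^{22/25}<1$. Hence $\lambda_*=O(q)$. By convexity,
$$E(\Delta_*)\le-\Lambda(\lambda_*)\le\lambda_*\Delta_{\max}.\tag{24}$$

By Jensen's inequality, $\Delta_{\max}$ is at most the limiting error rate of any estimator of $X^n$ from $Y^n$. A majority vote over $2k+1$ neighboring observations gives
$$\Delta_{\max}\le2kq+\Pr\big(\mathrm{Bin}(2k+1,p)>k\big).$$
So $\Delta_{\max}\to0$ as $q\to0$, and (24) gives $E(\Delta_*)=o(q)$.

Finally, reveal the odd letters of $X^n$ to the adversary, which can only increase $W_n$. The even letters become conditionally independent. For even $i<n$, the events $X_{i-1}\ne X_{i+1}$ are independent and have probability $2q\bar q$. On such an event, either guess for $X_i$ is wrong with conditional probability at least $p$. Thus
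$$W_n(\lambda)\le\big(1-2q\bar qp(1-z)\big)^{\lfloor(n-1)/2\rfloor}.$$
It follows that $E(0+)=-\inf_\lambda\Lambda(\lambda)\ge pq\bar q$. This proves part 3 and completes the proof of Theorem 2. ∎

## V. Conclusion

We have shown that the single-letter result of Kang, Cao and Liu has no general finite-letter extension to Markov enrollments. For a binary symmetric Markov enrollment observed through a binary symmetric channel, with $t^{2/3}<\beta<1$, the deception exponent under Hamming distortion is $C^1$ on $(0,\Delta_*)$ and is $C^2$ on none of its subintervals. The exponent has an explicit formula when $\beta\le t^2$ or $\beta=1$. We have not determined its higher regularity when $t^2<\beta\le t^{2/3}$, or for distortion levels between $\Delta_*$ and $\Delta_{\max}$.
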